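\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sobol' indices of bounded monotone models\\ from a single sample: the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a closed Sobol' index of order $d$ can be estimated from one
i.i.d.\ input/output sample of size $n$ when the regression function is only known to be monotone
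in each coordinate. The output is bounded and its variance is bounded below. The inputs have
unknown continuous marginals, and are independent or have an unknown Lipschitz copula density
bounded below. The minimax rate is $n^{-1/2}$ for $d\le2$, where our estimator attains the
nonparametric efficiency bound. For $d\ge3$ it is $n^{-(2d+1)/(d(d+2))}$, with no logarithmic
factor, and the lower bound persists for noise-free monotone codes whose inputs are all recorded.
For independent inputs we also find the minimax rate under an additional H\"older condition of
any order $\alpha\le1$. In particular, third-order indices are estimable at rate $\sqrt n$ if and
only if $\alpha\ge1/3$.
\end{abstract}

\section{Introduction}

Let $Y=G(V_1,\dots,V_p)$ be the output of a computer code with random inputs, and let $X$ collect
$d<p$ of these inputs. The share of the output variance explained by $X$ is the closed Sobol' index
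\[
S^X=\frac{T-\E[Y]^2}{\Var(Y)},\qquad T=\E\bigl[\E[Y|X]^2\bigr].
\]
If the code can be run on a Pick-Freeze design, a moment condition is enough to estimate $S^X$ at
rate $\sqrt n$ \cite{JKLNP}. If only an i.i.d.\ sample is at hand, something has to be assumed
about the regression function of $Y$ on $X$.

\medskip
The usual assumption is smoothness. Da Veiga, Gamboa, Klein, Lagnoux and Prieur \cite{DGKLP},
building on \cite{DS}, obtain efficient estimators of any order $d$ when the regression function
and the density of $X$ have H\"older regularity $\alpha>d/2$. For a known or sufficiently smooth
density, second-order corrections lower the requirement to $\alpha>d/4$, and below this threshold
the optimal rate is $n^{-4\alpha/(4\alpha+d)}$ \cite{BR,Laurent,RLTV,RTLV}. Recent work on rough
designs, which concerns noise of constant variance, also assumes H\"older regularity
\cite{AL,DMRW}.

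\medskip
Such regularity is hard to certify, and codes with thresholds or changes of regime may have none.
What is often known from physics is that each input acts in one direction. The flood model used
as a case study in \cite{DGKLP}, for instance, is monotone in each of its eight inputs. We ask
whether this knowledge can replace smoothness. Multivariate monotone regression is itself well
understood: for $d\ge2$ its minimax squared error is $n^{-1/d}$ up to logarithms \cite{HWCS}.
To our knowledge, the optimal rate for the quadratic functional $T$ was unknown for $d\ge3$.

\medskip
We find this rate for bounded outputs with variance bounded below, and for inputs with unknown
continuous marginals that are independent or have a Lipschitz copula density bounded below. It is
\begin{equation}\label{eq:main}
n^{-1/2}\quad\text{if }d\le2,\qquad\qquad n^{-\frac{2d+1}{d(d+2)}}\quad\text{if }d\ge3 .
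\end{equation}
Thus monotonicity fully replaces smoothness for indices of order one and two, and for no higher
order. For $d\ge3$, recording the remaining inputs of a deterministic monotone code does not
improve the rate. For independent inputs we also determine the rate when monotonicity is combined
with H\"older regularity $\alpha\in[0,1]$. For $d=3$, the regularity needed for the parametric
rate drops to $\alpha=1/3$, from $3/4$ without the shape constraint.

\medskip
The exponent in \eqref{eq:main} comes from two different scales. A monotone function can jump
along a hypersurface, and the data locate this surface only within a slab of thickness $n^{-1/d}$.
Resolving the slab with cubes of side $1/K$ takes $K^dn^{-1/d}$ cubes and leaves a bias of order
$1/K$. The pairs of observations that share a cube then estimate $T$ with a stochastic error of
order $n^{-1/2}+(K^dn^{-1/d})^{1/2}/n$. Balancing bias and stochastic error gives \eqref{eq:main}.
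Our estimator finds the slab from the data. Our lower bounds hide a fine perturbation along a
surface whose position is itself random.

\medskip
Several ingredients are borrowed. The first term of the estimator is the one-step formula of
\cite{DS,DGKLP}, and the second is a $U$-statistic correction as in \cite{Laurent,RLTV}. Summing
the oscillations of a monotone function along diagonals is classical in numerical integration
\cite{Papa}. Bounding a monotone function by neighbouring averages at several scales is the
principle of shape-constrained confidence bands \cite{Dumbgen}. That spatial inhomogeneity calls
for non-quadratic estimators was shown for Gaussian sequences in \cite{CL}. The lower bounds
combine perturbed boundaries \cite{KT} with mixtures over random signs and random supports
\cite{IS}.

\medskip
Section \ref{sec:setting} gives the setting and Section \ref{sec:proc} the estimator. The main
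results are stated in Section \ref{sec:main} and compared with other methods in Section
\ref{sec:comp}. The proofs are in Appendix \ref{app}.

\section{Setting}\label{sec:setting}

\subsection{Model and purpose}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and wish to estimate $S^X$. The
coordinates of $X$ have unknown continuous distribution functions $F_1,\dots,F_d$, about which
nothing else is assumed. Let $U$ be obtained from $X$ by applying $F_j$ to the $j$th coordinate.
Since $U$ and $X$ determine each other almost surely,
\[
T=\E[m(U)^2],\qquad\text{where } m(u)=\E[Y|U=u].
\]
We take $d\ge2$. The case $d=1$ is covered by appending to $X$ an artificial independent uniform
coordinate.

\subsection{Notation and assumptions}

Fix $L\ge32$ and $\alpha\in[0,1]$, and let $\|\cdot\|$ be the supremum norm on $\mathbb R^d$.
\begin{enumerate}
\item[($\mathcal A1$)] $0\le Y\le1$ and $\Var(Y)\ge1/L$.
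\item[($\mathcal A2$)] $U$ has an $L$-Lipschitz density $c_U\ge1/L$ on $[0,1]^d$.
\item[($\mathcal A3$)] $m\colon[0,1]^d\to[0,1]$ is \emph{monotone}: for each $j$, it is either
nondecreasing in $u_j$ on the whole cube or nonincreasing in $u_j$ on the whole cube. The
directions are unknown.
\item[($\mathcal A4$)] $|m(u)-m(u')|\le L\|u-u'\|^\alpha$ for all $u\ne u'$.
\end{enumerate}
We write $\mathcal P_\alpha$ for the set of laws of $(X,Y)$ satisfying these assumptions, and
$\mathcal P_\alpha^{\rm ind}$ for the subset where $c_U\equiv1$, that is, where $X$ has
independent coordinates.

The main case is $\alpha=0$, in which ($\mathcal A4$) is void. If the inputs are independent and
$G$ is monotone in the coordinates forming $X$, then ($\mathcal A2$) and ($\mathcal A3$) hold
automatically.

Define
\begin{equation}\label{eq:rho}
\kappa_1=\frac{2d+1}{d(d+2)+\alpha(3d+2)},\quad
\kappa_2=\frac{2}{d+2+2\alpha},\quad
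\kappa=\max(\kappa_1,\kappa_2),\quad \rho=(1+\alpha)\kappa .
\end{equation}
One has $\kappa_1\ge\kappa_2$ exactly when $\alpha\le(d+2)/(2d+2)$. Direct computation also gives
\begin{equation}\label{eq:kappa}
2\alpha\kappa<1<(d+2\alpha)\kappa,\qquad \frac1{d+1+\alpha}<\kappa<\frac2{d+1}.
\end{equation}

The partition of $[0,1]^d$ into $k^d$ cubes of side $1/k$ is denoted by $\mathcal G_k$. The volume
of a set $A$ is $|A|$, and $\osc_Am=\sup_Am-\inf_Am$. Positive constants $c$ and $C$ depend only
on $d,\alpha,L$ and may change between occurrences. Throughout, $n$ exceeds a threshold depending
on the same parameters.

\section{Estimation procedure and preliminary results}\label{sec:proc}

Put $N=\lfloor n/4\rfloor$ if $\rho\le1/2$, and $N=\lfloor n/\log n\rfloor$ if $\rho>1/2$. Split
the sample into three blocks $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N$ and a block
$\mathcal D_4$ of size $n'=n-3N$. Let $K$ be the largest power of two not exceeding $N^\kappa$,
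and set $\delta=K^{-\alpha}$. Let $\ell$ and $M$ be the largest powers of two not exceeding
$(N\delta^2)^{1/d}$ and $N^{1/(d+1+\alpha)}$ respectively. By \eqref{eq:kappa}, both lie between
$1$ and $K$.

\subsection{Rank coordinates}

For each coordinate $j$, take the order statistics of ranks $\lfloor iN/K\rfloor$, $1\le i<K$, of
the $j$th coordinate of $U$ in $\mathcal D_1$. Let $\Phi_j$ be the increasing bijection of $[0,1]$
that sends them to the points $i/K$ and is affine between them. Put $Z=\Phi(U)$, where $\Phi$
applies $\Phi_j$ to the $j$th coordinate.

Although $Z$ is not observed, the cube of $\mathcal G_K$ containing it is: it is found by comparing
each coordinate of $X$ with the corresponding order statistics of $X$ in $\mathcal D_1$. The
estimator uses nothing else about $Z$.

\begin{lem}\label{lem:rank}
Let $\eta=(K\log n/N)^{1/2}$. For each law in $\mathcal P_\alpha$ there is an event $\mathcal E$,
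depending on $\mathcal D_1$ and of probability at least $1-1/n$, on which the following holds
conditionally on $\mathcal D_1$. The regression function of $Y$ on $Z$ is monotone and satisfies
{\rm($\mathcal A4$)} with constant $2L$. The law $\mu$ of $Z$ has a density $f$ with
\[
c\le f\le C,\qquad |f(z)-f(z')|\le C(\|z-z'\|+\eta).
\]
If $c_U\equiv1$, then $|f-1|\le C\eta$.
\end{lem}

When working conditionally on $\mathcal D_1$, we write $m$ for the regression function of $Y$ on
$Z$, so that $T=\int m^2d\mu$.

\subsection{A partition that follows the jumps}

For a dyadic cube $Q$ of side at least $1/K$, let $\overline Y_Q$ be the average of the outputs of
$\mathcal D_2$ with $Z_i\in Q$, or $0$ if there are none. If $Q\in\mathcal G_k$ touches the
boundary of $[0,1]^d$, set $\widehat D(Q)=1$. Otherwise set
\[
\widehat D(Q)=\max_{Q'}\overline Y_{Q'}-\min_{Q'}\overline Y_{Q'},
\]
where $Q'$ ranges over the $3^d$ cubes of $\mathcal G_k$ equal or adjacent to $Q$. Define $D(Q)$
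in the same way, with $m_{Q'}=\E[Y|Z\in Q']$ in place of $\overline Y_{Q'}$. Monotonicity enters
the upper bound only through the next lemma.

\begin{lem}\label{lem:osc}
Let $m$ be monotone with values in $[0,1]$.
\begin{enumerate}
\item[(i)] If a cube $Q$ is cut into $r^d$ equal cubes $A$, then
$\sum_A\osc_Am\le d\,r^{d-1}\osc_Qm$.
\item[(ii)] One has $\osc_Qm\le D(Q)$ for all $Q\in\mathcal G_k$, and
$\sum_{Q\in\mathcal G_k}D(Q)\le5d\,k^{d-1}$.
\end{enumerate}
\end{lem}

For $Q\in\mathcal G_\ell$ and $0\le j\le\log_2\ell$, let $Q^{(j)}$ be the dyadic cube of side
$2^j/\ell$ that contains $Q$. Put $\tau_j=2^{-jd/2}$ and
\begin{equation}\label{eq:v}
v_Q=\min\Bigl\{1,\ \min_j\Bigl(\frac{\widehat D(Q^{(j)})}{\delta}+\tau_j\Bigr)\Bigr\}.
\end{equation}
This number is small only if the data show that $m$ varies little on a large neighbourhood of $Q$.
Let $k_Q$ be the smallest power of two that is at least $\max(\ell,M,Kv_Q)$, and cut $Q$ into
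cubes of side $1/k_Q$. These cubes form a partition $\mathcal T$, finer than $\mathcal G_M$ and
coarser than $\mathcal G_K$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the
functions that are constant on the cells of $\mathcal T$.

\begin{prop}\label{prop:part}
Let $\lambda_n=\log n$ if $d=2$ and $\lambda_n=1$ if $d\ge3$. For each law in $\mathcal P_\alpha$,
on $\mathcal E$ and conditionally on $\mathcal D_1$,
\[
\E\int(m-\Pi m)^2d\mu\le CN^{-\rho},\qquad
\E[\#\mathcal T]\le C\bigl(N+\lambda_nN^{2-2\rho}\bigr).
\]
\end{prop}

\subsection{The estimator}

Let $\widehat m$ be equal to $\overline Y_P$ on each $P\in\mathcal G_M$. To a cell
$A\in\mathcal T$ contained in $P\in\mathcal G_M$ we attach the weight
\[
w_A=1\quad\text{in the model }\mathcal P_\alpha^{\rm ind},\qquad
w_A=w_P=\frac{(N+1)|P|}{\nu_P+1}\quad\text{in the model }\mathcal P_\alpha,
\]
where $\nu_P$ counts the points of $\mathcal D_3$ with $Z_i\in P$. With
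$R_i=Y_i-\widehat m(Z_i)$, and with indices running over $\mathcal D_4$, define
\begin{equation}\label{eq:est}
\widehat T_n=\frac1{n'}\sum_i\bigl(2Y_i-\widehat m(Z_i)\bigr)\widehat m(Z_i)
+\frac1{n'(n'-1)}\sum_{A\in\mathcal T}\frac{w_A}{|A|}\sum_{i\ne i'}R_iR_{i'}\ind_{Z_i,Z_{i'}\in A}.
\end{equation}
Finally, $\widehat S_n$ is the projection onto $[0,1]$ of
$(\widehat T_n-\overline Y^2)/(\overline{Y^2}-\overline Y^2)$, where the bars denote averages over
the whole sample. We set $\widehat S_n=0$ if the denominator vanishes. The construction uses
$\alpha$, but neither $L$ nor the directions of monotonicity.

\begin{prop}\label{prop:exp}
Let $\psi_i=(2Y_i-\E[Y_i|X_i])\E[Y_i|X_i]-T$ and $\rho'=(2+\alpha)/(d+1+\alpha)$. In the model
$\mathcal P_\alpha$,
\[
\E\Bigl[\ind_{\mathcal E}\Bigl|\widehat T_n-T-\frac1n\sum_{i=1}^n\psi_i\Bigr|\Bigr]
\le C\Bigl(\sqrt{\lambda_n}\,N^{-\rho}+\frac{\sqrt N}{n}+N^{-1/2-c}+N^{-\rho'}\Bigr).
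\]
In the model $\mathcal P_\alpha^{\rm ind}$, the bound holds without the last term.
\end{prop}

\section{Minimax rates and central limit theorems}\label{sec:main}

\begin{thm}[Minimax rate]\label{th:rate}
Let $d\ge2$, $\alpha\in[0,1]$ and $r_n=n^{-\min(\rho,1/2)}$, with $\rho$ given by \eqref{eq:rho}.
\begin{enumerate}
\item[(i)] The infimum being over all estimators based on $(X_i,Y_i)_{i\le n}$,
\[
c\,r_n\le\inf_{\widetilde S}\sup_{\mathcal P_\alpha^{\rm ind}}\E|\widetilde S-S^X|
\le\sup_{\mathcal P_\alpha^{\rm ind}}\E|\widehat S_n-S^X|\le C\,r_n .
\]
The lower bound holds even if $X$ is known to be uniform on $[0,1]^d$.
\item[(ii)] If $\alpha=0$ or $d\le4$, the same bounds hold over $\mathcal P_\alpha$.
\end{enumerate}
\end{thm}

Taking $\alpha=0$ gives \eqref{eq:main}. Solving $\rho\ge1/2$ gives the following.

\begin{cor}
Let $d\ge2$ and $\alpha\in[0,1]$. Over $\mathcal P_\alpha^{\rm ind}$, as over $\mathcal P_\alpha$,
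the rate $n^{-1/2}$ is attainable if and only if $d=2$, or $d=3$ and $\alpha\ge1/3$, or $d=4$ and
$\alpha=1$.
\end{cor}

At $\alpha=1$ we recover the classical exponent $\rho=4/(d+4)$. Monotonicity then no longer
improves the rate, as one expects since any Lipschitz function becomes monotone after a linear
trend is added.

\begin{thm}[Central limit theorem]\label{th:clt}
Assume that $d=2$, or that $d=3$ and $\alpha>1/3$. Then, uniformly over $\mathcal P_\alpha$,
\[
\widehat T_n-T=\frac1n\sum_{i=1}^n\psi_i+o_\P(n^{-1/2}).
\]
For each law in $\mathcal P_\alpha$, $\sqrt n(\widehat S_n-S^X)$ converges in law to
$\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=\frac{\Var\bigl(2Y_0m_0-m_0^2-S^XY_0^2\bigr)}{\Var(Y)^2},\qquad
Y_0=Y-\E[Y],\quad m_0=\E[Y_0|X].
\]
\end{thm}

The $\psi_i$ are the values of the efficient influence function of $T$ in the nonparametric model
\cite{DS,DGKLP}. So $\widehat T_n$ and $\widehat S_n$ attain the efficiency bound of that model,
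which is the notion of efficiency used in \cite{DGKLP}. For $d=2$ this holds with $\alpha=0$,
hence without continuity of $m$.

\medskip
The user of a deterministic code usually records all its inputs, and the output is then a
noise-free function of the data. For $d\ge3$ this does not improve the rate.

\begin{thm}[Fully observed codes]\label{th:code}
Let $3\le d<p$, let $V$ be uniform on $[0,1]^p$ and let $X=(V_1,\dots,V_d)$. Let $\mathcal C$ be
the set of coordinatewise nondecreasing $G\colon[0,1]^p\to\{0,\frac12,1\}$ with
$\Var(G(V))\ge1/32$. Every estimator $\widetilde S$ based on $n$ independent copies of $(V,G(V))$
satisfies
\[
\sup_{G\in\mathcal C}\E|\widetilde S-S^X|\ge c\,n^{-\frac{2d+1}{d(d+2)}}.
\]
\end{thm}

The total index of an input is one minus the closed index of the other $p-1$ inputs. Theorems
\ref{th:rate} and \ref{th:code} therefore give the following.

\begin{cor}[Total indices]\label{cor:total}
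Consider monotone codes that satisfy {\rm($\mathcal A1$)} and have $p$ independent inputs with
continuous marginals. From an i.i.d.\ sample of all inputs and of the output, their total indices
are uniformly estimable at rate $n^{-1/2}$ if and only if $p\le3$. For $p\ge4$ the minimax rate is
$n^{-(2p-1)/(p^2-1)}$, whether or not the marginals are known.
\end{cor}

\begin{rem}
Three output values are needed in Theorem \ref{th:code} when $d=p-1$. Indeed, if $G$ is
nondecreasing with values in $\{0,1\}$, then given the other inputs $Y=\ind_{V_p>\tau}$ almost
surely, for some $\tau\in[0,1]$. Its conditional variance $\tau(1-\tau)$ is twice its conditional
covariance with $V_p$. The total index of $V_p$ thus equals $2\Cov(Y,V_p)/\Var(Y)$ and is
estimable at rate $\sqrt n$ for every $p$. This is the continuous form of a standard identity for
monotone Boolean functions \cite{OD}.
\end{rem}

\begin{rem}
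We do not treat adaptation to an unknown $\alpha$. For an unknown copula with $d\ge5$ and
$\alpha>0$, our upper bound is $C(r_n+n^{-\rho'})$, which matches the lower bound only when
$\rho'\ge\rho$.
\end{rem}

\section{Comparison with existing methods}\label{sec:comp}

\paragraph{One-step estimators.}
The estimators of $T$ in \cite{DGKLP}, and the cross-fitted ones in \cite{DH}, have the form
$n^{-1}\sum_i(2Y_i-m_i(X_i))m_i(X_i)$, where $m_i$ is fitted without observation $i$. Their bias
is minus the average integrated squared error of the $m_i$. Over $\mathcal P_0^{\rm ind}$ the
worst-case absolute bias is at least $cn^{-1/d}$, whatever the regression method.

This follows from the usual antichain argument (see \cite{HWCS}). Let
$k=\lceil(2n)^{1/d}\rceil$. Give independent fair values in $\{0,1\}$ to the cubes of the middle
antichain of $\mathcal G_k$, the value $0$ to the cubes below it and $1$ to those above. The
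antichain has volume at least $c/k$, and each of its cubes is empty with probability at least
$1/2$. So the bias is not uniformly $o(n^{-1/2})$ for $d=2$, and the rate is suboptimal by a power
of $n$ for $d\ge3$.

\paragraph{Second-order estimators on a fixed grid.}
With $\mathcal T=\mathcal G_K$ in \eqref{eq:est}, the usual balance between the bias
$K^{-1-\alpha}$ and the stochastic error $K^{d/2}/n$ gives the exponent $(1+\alpha)\kappa_2$. The
data-driven partition improves on it when $\alpha<(d+2)/(2d+2)$. For $\alpha=0$ the exponents are
as follows.
\[
\begin{array}{l|cccc}
 & d=3 & d=4 & d=7 & d\ge3\\ \hline
\text{one-step, at best} & 1/3 & 1/4 & 1/7 & 1/d\\
\text{fixed-grid bound} & 2/5 & 1/3 & 2/9 & 2/(d+2)\\
\text{minimax} & 7/15 & 3/8 & 5/21 & (2d+1)/(d(d+2))
\end{array}
\]

\paragraph{Nearest neighbours and Pick-Freeze.}
Under Lipschitz-type conditions, the nearest neighbour estimator of \cite{DGLW} reaches the rate
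$\sqrt n$ up to $d=3$. Under monotonicity alone, no estimator does so uniformly at $d=3$.
Pick-Freeze estimators reach it for bounded codes with independent inputs and every $d$
\cite{JKLNP}. Theorem \ref{th:code} shows that, on monotone codes, this advantage of a designed
experiment cannot be recovered by any use of a plain sample.

\paragraph{The flood model.}
This model has triangular marginals and one unbounded input, so the density assumptions of
\cite{DGKLP} fail in its original coordinates. Its output is bounded and monotone. With
independent inputs, and after rescaling the output to $[0,1]$, Theorem \ref{th:clt} applies to
its closed indices of order one and two with nothing further to check.

\appendix

\section{Proof of the results}\label{app}

\subsection{Proof of the preliminary results of Section \ref{sec:proc}}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Each of the $dK$ intervals cut out by the order statistics has a length with law
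Beta$(r,N+1-r)$, where $|r-N/K|\le2$. The tails of this law are binomial tails. By Chernoff's
inequality and a union bound, with probability at least $1-1/n$ all lengths lie between
$(1-C\eta)/K$ and $(1+C\eta)/K$. Call this event $\mathcal E$, and note that $\eta\to0$ by
\eqref{eq:kappa}.

On $\mathcal E$, the map $\Phi^{-1}$ is coordinatewise increasing and $2$-Lipschitz, and its
Jacobian is $1+O(\eta)$. The regression function of $Y$ on $Z$ is $m\circ\Phi^{-1}$, and $f$ is
$c_U\circ\Phi^{-1}$ times this Jacobian. All the claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
After reflecting coordinates, we may assume that $m$ is nondecreasing. For a cube $A$ of side $h$,
put $A^\pm=A\pm h(1,\dots,1)$. Then $\sup_Am\le\inf_{A^+}m$.

(i) The subcubes fall into at most $dr^{d-1}$ chains $A,A^+,A^{++},\dots$, and along each chain
the oscillations add up to at most $\osc_Qm$.

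(ii) There are at most $2dk^{d-1}$ boundary cubes, and for them $\osc_Qm\le1=D(Q)$. For another
cube $Q$, let $3Q$ be the union of the $3^d$ cubes $Q'$. Then
\[
\osc_Qm\le m_{Q^+}-m_{Q^-}\le D(Q)\le\osc_{3Q}m .
\]
Along a chain, the sets $3Q$ attached to every third cube are ordered. The sum of $\osc_{3Q}m$
along a chain is therefore at most $3$.
\end{proof}

In the next two proofs we work on $\mathcal E$, conditionally on $\mathcal D_1$. Given that a cube
$Q$ contains $\nu$ points of $\mathcal D_2$, Hoeffding's inequality bounds the $q$th absolute
moment of $\overline Y_Q-m_Q$ by $C_q(1+\nu)^{-q/2}$. As $\nu$ is binomial with mean at least
$cN|Q|$,
\begin{equation}\label{eq:mom}
\E|\overline Y_Q-m_Q|^q\le C_q(N|Q|)^{-q/2},\qquad q\ge2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:part}]
Fix $Q\in\mathcal G_\ell$, and write $D_j=D(Q^{(j)})$ and $\widehat D_j=\widehat D(Q^{(j)})$.
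Since $\ell^d\le N\delta^2$, \eqref{eq:mom} gives
\begin{equation}\label{eq:momD}
\E|\widehat D_j-D_j|^q\le C_q(\delta\tau_j)^q .
\end{equation}

\paragraph{Approximation error.}
Let $\omega_Q=\osc_Qm$ and $u_Q=\min(1,\omega_Q/\delta)$. Cubes with $\omega_Q=0$ contribute
nothing, so assume that $u_Q>0$. Let $0<s\le1/2$. If $v_Q\le su_Q$, then some $j$ satisfies both
$\tau_j\le su_Q$ and $\widehat D_j\le\delta u_Q/2$. On the other hand,
$D_j\ge\omega_Q\ge\delta u_Q$ by Lemma \ref{lem:osc}(ii). Using \eqref{eq:momD} with $q=4$,
\[
\P(v_Q\le su_Q)\le C\sum_{j:\ \tau_j\le su_Q}(\tau_j/u_Q)^4\le Cs^4 .
\]
Hence $\E[(u_Q/v_Q)^2]\le C$.

On each cell of $\mathcal T$ inside $Q$, the oscillation of $m$ is at most
$\min(\omega_Q,2Lk_Q^{-\alpha})$. By Lemma \ref{lem:osc}(i) and the inequality $k_Q\ge Kv_Q$,
\begin{align*}
\int_Q(m-\Pi m)^2d\mu
&\le Ck_Q^{-d}\Bigl(\frac{k_Q}{\ell}\Bigr)^{d-1}\omega_Q\min(\omega_Q,k_Q^{-\alpha})\\
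&\le C\ell^{1-d}\omega_Q\,\frac\delta K\,\min\Bigl(\frac{\omega_Q}{\delta v_Q},\frac1{v_Q^2}\Bigr).
\end{align*}
The last minimum is at most $u_Q/v_Q$ if $\omega_Q\le\delta$, and at most $(u_Q/v_Q)^2$ otherwise.
Its expectation is thus bounded. Lemma \ref{lem:osc}(i) also gives
$\sum_Q\ell^{1-d}\omega_Q\le d$. Summing over $Q$ yields the bound $C\delta/K\le CN^{-\rho}$.

\paragraph{Number of cells.}
Let $v_Q^*$ be defined by \eqref{eq:v} with $D$ in place of $\widehat D$. Then
$\E[v_Q^d]\le C(v_Q^*)^d$. This is trivial if $v_Q^*=1$, and otherwise follows from
\eqref{eq:momD} at an index attaining $v_Q^*$.

Let $j$ be the first index with $D_j\ge\delta\tau_j$. It exists because $D([0,1]^d)=1$. Then
$v_Q^*\le\tau_0$ if $j=0$, and $v_Q^*\le2\tau_{j-1}$ otherwise. In both cases
$(v_Q^*)^d\le C\tau_j^d\le C\tau_j^{d-1}D_j/\delta$. By Lemma \ref{lem:osc}(ii),
\[
\ell^{-d}\sum_Q\E[v_Q^d]
\le\frac C\delta\sum_j\tau_j^{d-1}\,\ell^{-d}\sum_QD(Q^{(j)})
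\le\frac C{\ell\delta}\sum_{j=0}^{\log_2\ell}2^{j(1-d(d-1)/2)}
\le\frac{C\lambda_n}{\ell\delta}.
\]
Now $\#\mathcal T=\sum_Q(k_Q/\ell)^d$, while $\ell^d\le N$, $M^d\le N$ and $v_Q\le1$. Therefore
\[
\E[\#\mathcal T]\le CN+CK^d\min\Bigl(1,\frac{\lambda_n}{\ell\delta}\Bigr).
\]
If $\kappa=\kappa_2$, then $K^d\le N^2K^{-2-2\alpha}$. If $\kappa=\kappa_1$, then
$K^d/(\ell\delta)\le CN^{-1/d}K^{d+\alpha+2\alpha/d}\le CN^2K^{-2-2\alpha}$. Since
$K^{-2-2\alpha}\le CN^{-2\rho}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Lemma \ref{lem:osc}(i), the H\"older condition
and \eqref{eq:mom} give
\[
\E\|\widehat m-m\|_\mu^2\le C\Bigl(M^{-1-\alpha}+\frac{M^d}N\Bigr)\le C\varepsilon,\qquad
\varepsilon:=N^{-\frac{1+\alpha}{d+1+\alpha}}\le N^{-\frac1{d+1}}.
\]
Put $e=\Pi m-\widehat m$ and let $e_A$ be its value on $A\in\mathcal T$. Since
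$\Pi\widehat m=\widehat m$, we have $\|m-\widehat m\|_\mu^2=\|m-\Pi m\|_\mu^2+\|e\|_\mu^2$. For
any cube $A$ write $f_A=\mu(A)/|A|$.

\paragraph{Study of the bias.}
Given the first three blocks, the two terms of \eqref{eq:est} have expectations
$T-\|m-\widehat m\|_\mu^2$ and $\sum_A\mu(A)e_A^2f_Aw_A$. The conditional bias is therefore
\[
-\|m-\Pi m\|_\mu^2+B,\qquad B=\sum_{A\in\mathcal T}\mu(A)e_A^2(f_Aw_A-1).
\]
Proposition \ref{prop:part} controls the first term. In the independent model,
$\E|B|\le C\varepsilon\eta$ by Lemma \ref{lem:rank}.

In the general model, $f_Pw_P=(N+1)\mu(P)/(\nu_P+1)$ has mean $1-(1-\mu(P))^{N+1}$. Its second
moment is at most $1+3/(N\mu(P))$, because
\[
\frac1{(\nu+1)^2}\le\frac1{(\nu+1)(\nu+2)}+\frac3{(\nu+1)(\nu+2)(\nu+3)},\qquad
\E\prod_{j=1}^r\frac{(N+j)\mu(P)}{\nu_P+j}\le1 .
\]
Hence $\E[w_P^2]\le C$ and $\Var(f_Pw_P)\le CM^d/N$. For $P\ne P'$ we have
$\Cov(w_P,w_{P'})\le0$. Indeed, both weights decrease with their counts, and the conditional law
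of $\nu_{P'}$ given $\nu_P$ is stochastically decreasing in $\nu_P$.

With $g_P=\int_Pe^2d\mu\le CM^{-d}$, write
\[
B=\sum_P\sum_{A\subset P}\mu(A)e_A^2(f_A-f_P)w_P+\sum_Pg_P(f_Pw_P-1).
\]
The weights are independent of $\mathcal D_2$. By Lemma \ref{lem:rank}, the first sum has expected
absolute value at most $C\varepsilon(M^{-1}+\eta)$. Given $\mathcal D_2$, the second has mean at
most $\exp(-cN/M^d)$ in absolute value, and variance at most
$C\sum_Pg_P^2M^d/N\le C\|e\|_\mu^2/N$. Now $\varepsilon/M\le CN^{-\rho'}$, and
$\varepsilon\eta\le CN^{-1/2-c}$ because $\kappa<2/(d+1)$. Thus
$\E|B|\le C(N^{-1/2-c}+N^{-\rho'})$, without the last term in the independent model.

\paragraph{Study of the fluctuations.}
Condition again on the first three blocks. We have
\[
|(2Y-\widehat m)\widehat m-(2Y-m)m|\le2|\widehat m-m| .
\]
So the centred first term of \eqref{eq:est} differs from the average of the $\psi_i$ over
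$\mathcal D_4$ by a centred variable of variance at most $4\|\widehat m-m\|_\mu^2/n'$.

The second term is a $U$-statistic of order two. Its kernel has second moment at most
$C\sum_Aw_A^2$. The expectation of the kernel given one observation $(Z,Y)$ with $Z\in A$ is
$(Y-\widehat m(Z))w_Af_Ae_A$. By Hoeffding's variance formula, the $U$-statistic has variance at
most
\[
\frac Cn\sum_Aw_A^2\mu(A)e_A^2+\frac C{n^2}\sum_Aw_A^2 .
\]
The expectation of this bound is at most $C\varepsilon/n+C\E[\#\mathcal T]/n^2$. Finally, the
averages of the $\psi_i$ over $\mathcal D_4$ and over the whole sample differ by a centred
variable whose unconditional variance is $\Var(\psi_1)(1/n'-1/n)\le CN/n^2$. Adding these bounds
and using Proposition \ref{prop:part} gives the result.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{th:rate} and of Theorem \ref{th:clt}}

Because $\Var(Y)\ge1/L$ and $|\widehat S_n-S^X|\le1$,
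\[
|\widehat S_n-S^X|\le C\bigl(|\widehat T_n-T|+|\overline Y-\E[Y]|+|\overline{Y^2}-\E[Y^2]|\bigr).
\]
The complement of $\mathcal E$ contributes at most $1/n$ to the risk. If $\rho\le1/2$, then
$d\ge3$ and $N=\lfloor n/4\rfloor$, so the first three terms in Proposition \ref{prop:exp} are
$O(r_n)$. If $\rho>1/2$, they are $o(n^{-1/2})$. This proves the upper bound in (i).

For (ii) it remains to compare $\rho'$ with $\min(\rho,1/2)$.
\begin{itemize}
\item The case $\rho>1/2$ occurs exactly when $d=2$, or $d=3$ and $\alpha>1/3$. Then $\rho'>1/2$,
so $N^{-\rho'}=o(n^{-1/2})$.
\item If $d=3$, then $\rho'\ge1/2$ for every $\alpha$.
\item If $d=4$, then $\rho'=\frac{2+\alpha}{5+\alpha}$ is at least $\frac{1+\alpha}{3+\alpha}$ and
at least $\frac{9(1+\alpha)}{24+14\alpha}$, so $\rho'\ge\rho$.
\item If $\alpha=0$, then $\rho'=2/(d+1)>\rho$ by \eqref{eq:kappa}.
\end{itemize}
This proves the upper bound in (ii).

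The first case also gives the expansion in Theorem \ref{th:clt}. The delta method then gives the
stated limit for the ratio before projection onto $[0,1]$. If $0<S^X<1$, the projection is
inactive with probability tending to one. If $S^X\in\{0,1\}$, then $\sigma^2=0$ and the projection
can only reduce the error. \qed

\subsection{Proof of the lower bound in Theorem \ref{th:rate}}\label{app:low}

We use the method of two fuzzy hypotheses \cite[Section 2.7.4]{Tsy} in the following form. Suppose
that, under two priors, $S^X$ lies with probability $1-o(1)$ in two sets at distance $\Delta$ from
each other. Suppose also that the two resulting laws of the data are at total variation distance
at most $1/2$. Then the minimax risk is at least $c\Delta$.

Let $X$ be uniform on $[0,1]^d$ and, given $X$, let $Y$ be Bernoulli with mean $m(X)$. For
$m(x)=\frac12+\theta(x_1-\frac12)$ we have $S^X=\theta^2/3$. The two values $\theta=1/4$ and
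$\theta=1/4+cn^{-1/2}$ give the lower bound $cn^{-1/2}$. It remains to prove the lower bound
$cn^{-\rho}$.

We use the coordinates
\begin{equation}\label{eq:coord}
\zeta=4d\,(x_1,\dots,x_{d-1}),\qquad t=4d\,(x_1+\dots+x_d)-d .
\end{equation}
The change of variables has constant Jacobian, and the region $(\zeta,t)\in[0,1]^d$ lies inside
the unit cube. A Lipschitz function is nondecreasing in $x$ as soon as, almost everywhere, its
derivative in $t$ is at least the absolute value of its derivative in each $\zeta_j$.

\paragraph{The priors.}
Let $\Lambda\ge1$ be a large constant, fixed at the end. The constants $c$ and $C$ do not depend
on it until then. Choose three powers of two:
\begin{itemize}
\item $K$ is the smallest with $K\ge\Lambda n^\kappa$;
\item $I$ is the largest with $I\le K^\alpha$;
\item $\ell$ is the smallest with $\ell\ge I$ and $\ell^d\ge nI^{-2}$.
\end{itemize}
By \eqref{eq:kappa}, $\ell\le K$. For $0\le i<I$, cut the band
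$\{\zeta\in[0,1]^{d-1},\ i/I\le t\le i/I+1/\ell\}$ into $\ell^{d-1}$ cubes of side $1/\ell$,
called blocks.

Fix a smooth function $\chi$ with compact support in $(0,1)^{d-1}$ such that $\int\chi=0$,
$|\chi|\le1/4$, $|\partial_j\chi|\le1$, and $\chi$ is a positive constant on $[1/4,1/2]^{d-1}$.
Give each block an independent variable $\theta$, uniform on $[-1,1]$. Over a block of band $i$
whose lowest corner has first coordinates $\zeta^0$, define the front
\[
\phi_i(\zeta)=\frac iI+\frac1\ell\Bigl(\frac12+\theta\,\chi\bigl(\ell(\zeta-\zeta^0)\bigr)\Bigr).
\]
Outside $[0,1]^{d-1}$ put $\phi_i=i/I+1/(2\ell)$. In each block, the front is constant over a cube
of side $1/(4\ell)$. Cut this cube into $J=(K/\ell)^{d-1}$ cubes of side $1/(4K)$, with centres
$\zeta^1,\dots,\zeta^J$.

Let $H(s)=\min\{1,(2s+1/2)_+\}$. Fix a smooth $g\not\equiv0$ with compact support in
$(-1/8,1/8)^d$, whose first partial derivatives are bounded by $1$ and which satisfies
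$\int g(\zeta,s)\,d\zeta=0$ for every $s$. In each block put
$g_j=g\bigl(K(\zeta-\zeta^j),K(t-\phi_i(\zeta^j))\bigr)$. For $\nu\in\{0,1\}$, prior $\nu$ is the
law of
\[
m=\frac14+\frac bI\Bigl(\sum_{i<I}H\bigl(K(t-\phi_i(\zeta))\bigr)
+\nu\sum_{\text{blocks}}\ \sum_{j\le J}\xi_jg_j\Bigr),
\]
where $b\le1/2$ is a small constant and all the $\xi_j$ are independent uniform signs.

\paragraph{Membership in the class.}
Each ramp $H(K(t-\phi_i))$ goes from $0$ to $1$ as $t$ crosses its band, and it is nondecreasing
in $x$ because $|\partial_j\phi_i|\le1$. On the support of $g_j$, the ramp has derivative $2K$ in
$t$ and does not depend on $\zeta$, while the derivatives of $g_j$ are bounded by $K$. Hence $m$
is nondecreasing, with values in $[1/4,3/4]$.

For $h=\|x-x'\|\le1$, the Lipschitz bound and a count of the bands met between $x$ and $x'$ give
\[
|m(x)-m(x')|\le Cb\min\Bigl(\frac{Kh}I,\ \frac1I+h\Bigr)\le Cb\,h^\alpha .
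\]
For the last inequality use $I\ge K^\alpha/2$, with the first term if $h\le1/K$ and the second
otherwise. For small $b$, both priors are supported by $\mathcal P_\alpha^{\rm ind}$.

\paragraph{Separation.}
For $\nu=0$ and fixed $\zeta$, the integrals of $m$ and $m^2$ across band $i$ are affine functions
of $\phi_i(\zeta)$. As $\int\chi=0$, neither $\int m$ nor $\int m^2$ depends on the variables
$\theta$. Each $g_j$ is orthogonal to the functions of $t$, hence to the constants and to the
unperturbed $m$.

So $\E[Y]=\E[Y^2]$ takes the same constant value under both priors, and $T$ is constant under each
of them. The two values of $T$ differ by $cI^{-2}\cdot IK^{d-1}\cdot K^{-d}$. The two values of
$S^X$ therefore differ by at least $cK^{-1-\alpha}$.

\paragraph{Distance between the laws of the data.}
Replace the sample size by a Poisson variable of mean $2n$, which is at least $n$ with probability
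$1-o(1)$. The data in different blocks are now independent, and independent of the remaining data,
whose law does not depend on the prior.

Fix a block $\mathcal B$. Let $m_\theta$ be the unperturbed regression function on it, and let
$p_m$ be the density of the data in $\mathcal B$ for the regression function $m$. Let $\bar p_0$
and $\bar p_1$ be the two mixture densities. Since $\bar p_0=\E_{\theta''}[p_{m_{\theta''}}]$,
Jensen's inequality bounds their chi-square divergence:
\begin{equation}\label{eq:jensen}
\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0}
\le\E_{\theta''}\int\frac{(\bar p_1-\bar p_0)^2}{p_{m_{\theta''}}}.
\end{equation}
Fix $\theta''$ and write $m_*=m_{\theta''}$. The exponential formula for Poisson processes gives
\[
\int\frac{p_mp_{m'}}{p_{m_*}}=\exp\langle m-m_*,m'-m_*\rangle,\qquad
\langle u,u'\rangle=2n\int_{\mathcal B}\frac{uu'}{m_*(1-m_*)}\,dx .
\]
Take independent copies $\theta$ and $\theta'$, with bumps $g_j$ and $g'_j$. Put $u=m_\theta-m_*$,
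$u'=m_{\theta'}-m_*$ and
\[
a_j=\tfrac bI\langle g_j,u'\rangle,\qquad a_j'=\tfrac bI\langle u,g_j'\rangle,\qquad
c_j=\tfrac{b^2}{I^2}\langle g_j,g_j'\rangle .
\]
Bumps with different indices have disjoint supports. Averaging over the signs, the integral on the
right of \eqref{eq:jensen} equals $\E_{\theta,\theta'}[e^{\langle u,u'\rangle}\Gamma]$, where
$A=\prod_j\cosh a_j$, $A'=\prod_j\cosh a'_j$ and
\[
\Gamma=(A-1)(A'-1)+AA'\Bigl(\prod_j\bigl(\cosh c_j+\tanh a_j\tanh a'_j\sinh c_j\bigr)-1\Bigr).
\]

Let $\lambda=nI^{-2}K^{-d}$. By the choice of $\ell$, we have $|\langle u,u'\rangle|\le C$ and
$J\lambda\le\ell/K\le1$. Moreover $|a_j|$, $|a_j'|$ and $|c_j|$ are at most $C\lambda$. The random
position of the front is used here: all the $c_j$ vanish unless $|\theta-\theta'|\le C\ell/K$. It
follows that
\[
|\Gamma|\le C(J\lambda^2)^2+CJ\lambda^2\,\ind_{|\theta-\theta'|\le C\ell/K},
\]
so that \eqref{eq:jensen} is at most $CJ\lambda^2\ell/K$.

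There are $I\ell^{d-1}$ blocks, and $\ell\le2\max\{I,(nI^{-2})^{1/d}\}$. The Kullback--Leibler
divergence between the two laws of the data is therefore at most
\[
Cn^2I^{-3}\ell K^{-d-2}
\le C\max\bigl(n^2K^{-d-2-2\alpha},\ n^{2+1/d}K^{-d-2-3\alpha-2\alpha/d}\bigr)\le C\Lambda^{-d-2},
\]
where the last step uses $\kappa\ge\kappa_2$ and $\kappa\ge\kappa_1$. Choose $\Lambda$ so that, by
Pinsker's inequality, the total variation distance is at most $1/4$. For samples of size $n$ it is
then at most $1/4+o(1)$. The minimax risk is at least $cK^{-1-\alpha}\ge cn^{-\rho}$. \qed

\subsection{Proof of Theorem \ref{th:code}}

Without noise, the position of the front has to be hidden by the code itself. We use two fronts
that are random at many scales and that usually, but not always, coincide.

Keep the coordinates \eqref{eq:coord} and put $\rho=(2d+1)/(d(d+2))$, so that $1/d<\rho<1/2$. Let
$\ell$ and $K$ be the smallest powers of two with $\ell^d\ge n$ and $K\ge\Lambda n^\rho$, where
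$\Lambda$ is again fixed at the end. Then $h=\ell/K\to0$. Call $\iota=\ind_{V_{d+1}>1/2}$ the
\emph{type} of a point, and consider
\[
G(V)=\tfrac12\bigl(\iota+\ind_{t>\phi_\iota(\zeta)}\bigr).
\]
This function is nondecreasing in all inputs whenever the partial derivatives of $\phi_0$ and
$\phi_1$ are bounded by $1$.

\paragraph{The priors.}
For a small constant $b$, put $\epsilon_r=b\ell^{-1}2^{-5r/4}$ and $\pi_r=b2^{-r/4}$. Let $R$ be
the last $r\ge0$ with $\epsilon_r\ge8/K$, so that $2^{-R}\le Ch^{4/5}$.

For $r\le R$, the cubes of \emph{level} $r$ are the dyadic cubes $Q\subset[1/4,3/4]^{d-1}$ of side
$2^{-r}/\ell$. To each we attach a rescaled copy $\chi_Q$ of a fixed smooth function with values
in $[0,1]$, equal to $1$ on $Q$ and to $0$ outside the open concentric cube $2Q$ of twice the
side. A point belongs to at most $2^{d-1}$ cubes $2Q$ of each level.

The \emph{fine} cubes are the dyadic cubes $P\subset[1/4,3/4]^{d-1}$ of side $1/K$. Each is
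contained in one cube of every level. Let $\gamma_P$ be $b/K$ times a rescaled copy, supported in
$P$, of a fixed nonzero smooth bump with values in $[0,1]$. For $i\in\{0,1\}$ set
\[
\phi_i=\phi_i^{\rm c}+\sum_P\xi_{i,P}\gamma_P,\qquad
\phi_i^{\rm c}=\frac1{2\ell}+\sum_{r\le R}\epsilon_r\sum_{Q\text{ of level }r}\theta_{i,Q}\chi_Q .
\]
All pairs $(\theta_{0,Q},\theta_{1,Q})$ and $(\xi_{0,P},\xi_{1,P})$ are independent, with the
following laws.
\begin{itemize}
\item Each $\theta_{i,Q}$ has the triangular density $(1-|s|)_+$. At level $r$, the two members of
a pair are independent with probability $\pi_r$ and equal otherwise.
\item The $\xi_{i,P}$ are uniform signs. The two members of a pair are independent under prior $0$
and equal under prior $1$.
\end{itemize}
Choose $b$ so small that the partial derivatives of the fronts are bounded by $1$, that
$0<\phi_i<1/\ell$, and that $2^{d-1}\sum_r\pi_r\le1/2$. Outside the band
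$\{\zeta\in[0,1]^{d-1},\ 0\le t\le1/\ell\}$, the function $G$ is then not random. Since
$\Var(Y)\ge\Var(\E[Y|\iota])=1/16+o(1)$, both priors are supported by $\mathcal C$.

\paragraph{Separation.}
Let $g_i=\ind_{t>\phi_i}$. Then $\E[Y|X]=(1+g_0+g_1)/4$, and
\[
16\,T=1+4\int(g_0+g_1)\,dx-(4d)^{-d}\int|\phi_0-\phi_1|\,d\zeta .
\]
The moments $\E[Y]$ and $\E[Y^2]$ are affine in $\int g_0$ and $\int g_1$, whose prior means are
the same under both priors.

Let $\zeta\in P$ and condition on the variables $\theta$. Under prior $1$, $|\phi_0-\phi_1|(\zeta)$
equals $|\phi_0^{\rm c}-\phi_1^{\rm c}|(\zeta)$. Under prior $0$ its mean is at least as large, by
Jensen's inequality. It is larger by $\gamma_P(\zeta)$ when
$\phi_0^{\rm c}(\zeta)=\phi_1^{\rm c}(\zeta)$, which has probability at least $1/2$. The prior
means of $T$ thus differ by at least $c/K$.

By the Efron--Stein inequality, the prior variances of $T$, $\E[Y]$ and $\E[Y^2]$ are at most
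\[
C\sum_r\epsilon_r^2(2^r\ell)^{1-d}+CK^{-d-1}\le C\ell^{-d-1}=o(K^{-2}).
\]
So under the two priors $S^X$ lies, with probability $1-o(1)$, in two sets at distance $c/K$.

\paragraph{Reduction to isolated couples.}
A \emph{couple} consists of two sample points in the band, of types $0$ and $1$, whose
$\zeta$-coordinates lie in the same fine cube. The expected number of couples is at most
$Cn^2\ell^{-2}K^{1-d}$.

A couple is \emph{isolated at level $r$} if, $Q$ being the cube of level $r$ that contains it, no
other sample point of the band has $\zeta\in2Q$. Given that two specified points form a couple,
isolation at level $r$ fails with probability at most
\begin{equation}\label{eq:iso}
Cn\ell^{-d}2^{-r(d-1)}\le C2^{-2r},
\end{equation}
where we used $d\ge3$. A couple is \emph{isolated} if it is isolated at some level $r\le R$. The
cube $Q$ at the first such level is called its \emph{private} cube.

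Condition on the set of points that fall in the band, and on all input coordinates except the
$t$-coordinates of these points. This determines the couples and their private cubes. The
remaining $t$-coordinates are independent and uniform on $[0,1/\ell]$. Define a hybrid law of the
data by taking $\xi_{0,P}=\xi_{1,P}$ in the fine cubes that contain an isolated couple, and
independent signs in all the others.

Given all the inputs and all the variables $\theta$, the outputs over different fine cubes are
independent. An output of type $i$ depends on a sign only if $|t-\phi_i^{\rm c}(\zeta)|\le1/K$.
The hybrid law and the law under prior $1$ thus agree conditionally, unless both points of some
non-isolated couple have this property. For a given couple, this has probability at most
$C2^{-2R}h^2\le Ch^3$. The total variation distance between these two laws is therefore at most
\begin{equation}\label{eq:tv}
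Cn^2\ell^{-2}K^{1-d}h^3=Cn^2\ell K^{-d-2}\le C\Lambda^{-d-2}.
\end{equation}

To compare the hybrid law with the law under prior $0$, we reveal more information. We reveal all
variables $\theta$ except those of the private cubes, and all signs except those of the fine cubes
containing an isolated couple. The revealed variables have the same distribution in both cases, and
they determine every output outside the isolated couples. The hidden variables of one couple affect
no other observation. The isolated couples are thus conditionally independent.

\paragraph{Study of one isolated couple.}
Let its private cube have level $r$. Write $\epsilon=\epsilon_r$, $\pi=\pi_r$ and
$\beta=1/(K\epsilon)\le1/8$. After subtracting the revealed parts of the fronts from the two
$t$-coordinates, we observe $(s,s')$, whose density is at most $\ell^2$, together with
\[
y=\ind_{s>\epsilon\theta_0+\xi_0\gamma},\qquad y'=\ind_{s'>\epsilon\theta_1+\xi_1\gamma'} .
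\]
Here $\gamma,\gamma'\in[0,1/K]$ are known.

Fix $(s,s')$. Let $p_0$ and $p_1$ be the laws of $(y,y')$ for independent and for equal signs.
They have the same marginals, which we call $\bar p$ and $\bar p'$. Put
$q=\P(|s-\epsilon\theta_0|<\gamma)$ and $q'=\P(|s'-\epsilon\theta_1|<\gamma')$. Computing the
covariance of $y$ and $y'$ given $(\theta_0,\theta_1)$ shows that, for every $(y,y')$,
\begin{align}
|p_1(y,y')-p_0(y,y')|
&=\tfrac14\,\P\bigl(|s-\epsilon\theta_0|<\gamma,\ |s'-\epsilon\theta_1|<\gamma'\bigr)\notag\\
&\le\pi qq'+\min(q,q')\,\ind_{|s-s'|\le2/K}.\label{eq:diff}
\end{align}

Let $F$ be the triangular distribution function and $F_\pm=F((s\pm\gamma)/\epsilon)$. Then
$q=F_+-F_-$ and $\bar p(1)=(F_++F_-)/2$. Since $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz,
\begin{equation}\label{eq:q}
q^2\le C\beta^2\bar p(y)\quad\text{and likewise}\quad q'^2\le C\beta^2\bar p'(y'),
\qquad y,y'\in\{0,1\}.
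\end{equation}

The independent component of the law of $(\theta_0,\theta_1)$ gives
$p_0(y,y')\ge\pi\bar p(y)\bar p'(y')$. We claim that, when $|s-s'|\le2/K$, also
\begin{equation}\label{eq:p0}
p_0(y,y')\ge c\pi\min\bigl(\bar p(y),\bar p'(y')\bigr).
\end{equation}
If $y\ne y'$, this holds because $F$ is $1$-Lipschitz, so that
$\bar p(y)+\bar p'(y')\ge1-4\beta\ge1/2$. If $y=y'$, restrict to the component $\theta_0=\theta_1$
and to the two signs that favour the value $y$. This has probability at least $1/8$. The two
required events are then nested half-lines in $\theta_0$, of probabilities at least $\bar p(y)$
and $\bar p'(y')$. This proves \eqref{eq:p0}.

Combining \eqref{eq:diff}, \eqref{eq:q} and the two lower bounds on $p_0$, with the convention
$0/0=0$,
\[
\sum_{y,y'}\frac{(p_1-p_0)^2}{p_0}\le C\beta^4+C\frac{\beta^2}\pi\,\ind_{|s-s'|\le2/K}.
\]
The left side vanishes unless $|s|,|s'|\le2\epsilon$. Integrating over $(s,s')$, the
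Kullback--Leibler divergence contributed by the couple is at most
\[
C\ell^2\Bigl(\beta^4\epsilon^2+\frac{\beta^2\epsilon}{\pi K}\Bigr)
\le\frac{C\ell^2}{\pi\epsilon K^3}\le Ch^32^{3r/2}.
\]

\paragraph{Conclusion.}
By \eqref{eq:iso}, a couple has a private cube of level $r$ with probability at most $C2^{-2r}$.
Since $\sum_r2^{-2r}2^{3r/2}<\infty$, the divergence of the hybrid law from the law under prior
$0$ is also bounded by \eqref{eq:tv}. For $\Lambda$ large, Pinsker's inequality and the triangle
inequality show that the laws of the data under the two priors are at total variation distance at
most $1/2$. The method of Appendix \ref{app:low} gives the lower bound $c/K\ge cn^{-\rho}$. \qed

\begin{thebibliography}{99}\small

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random
design. arXiv:2607.13170, 2026.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp
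best order of convergence estimates. \emph{Sankhy\=a Ser.~A}, 50, 1988.

\bibitem{CL} T.~T. Cai and M.~G. Low. Nonquadratic estimators of a quadratic functional.
\emph{Ann. Statist.}, 33, 2005.

\bibitem{DGKLP} S.~Da~Veiga, F.~Gamboa, T.~Klein, A.~Lagnoux and C.~Prieur. Sensitivity analysis
from a single input/output sample. arXiv:2303.17832.

\bibitem{DH} H.~Dette and F.~Han. Efficient estimation of measures of functional dependence.
arXiv:2610.25421, 2026.

\bibitem{DGLW} L.~Devroye, L.~Gy\"orfi, G.~Lugosi and H.~Walk. A nearest neighbor estimate of the
residual variance. \emph{Electron. J. Stat.}, 12, 2018.

\bibitem{DMRW} E.~Dobriban, R.~Mukherjee, J.~M. Robins and Z.~Wang. Improved variance estimation
in homoskedastic nonparametric random-design regression via a two-scale approach.
arXiv:2609.08783, 2026.

\bibitem{DS} K.~Doksum and A.~Samarov. Nonparametric estimation of global functionals and a
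measure of the explanatory power of covariates in regression. \emph{Ann. Statist.}, 23, 1995.

\bibitem{Dumbgen} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves.
\emph{Bernoulli}, 9, 2003.

\bibitem{HWCS} Q.~Han, T.~Wang, S.~Chatterjee and R.~J. Samworth. Isotonic regression in general
dimensions. \emph{Ann. Statist.}, 47, 2019.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under
Gaussian Models}. Springer, 2003.

\bibitem{JKLNP} A.~Janon, T.~Klein, A.~Lagnoux, M.~Nodet and C.~Prieur. Asymptotic normality and
efficiency of two Sobol index estimators. \emph{ESAIM Probab. Stat.}, 18, 2014.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}.
Springer, 1993.

\bibitem{Laurent} B.~Laurent. Efficient estimation of integral functionals of a density.
\emph{Ann. Statist.}, 24, 1996.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

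\bibitem{Papa} A.~Papageorgiou. Integration of monotone functions of several variables.
\emph{J. Complexity}, 9, 1993.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Higher order influence
functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics:
Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax
rates. \emph{Electron. J. Stat.}, 3, 2009.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
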